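\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\A{\mathbb A}
\def\Pol{\mathcal P}
\def\Ent{\mathcal E}
\def\sM{\mathsf M}
\def\sL{\mathsf L}
\def\sI{\mathsf I}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\om{\omega}
\def\ka{\kappa}
\def\ga{\gamma}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\vphi{\varphi}

\begin{document}
\title{Strings producing the largest number of resonances under a total mass constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many resonances can a string of length $\ell$ and mass $\le m$, damped at one end, have in a given set? We prove that its resonances, numbered by increasing modulus, satisfy
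\[
\sqrt{m\ell}\,|\om_{2k}|\ \ge\ \frac1{\sin\frac{\pi}{4k+2}}-1,\qquad k=1,2,\dots
\]
This is a non-self-adjoint counterpart of Krein's inequality for the eigenvalues of a string. The constant is optimal for every $k$. When $m/\ell$ is close enough to $1$, it is attained by exactly one string, which consists of $k$ point masses. For arbitrary $m$ and $\ell$, we characterize all high-frequency limit distributions of resonances. We then find the exact leading asymptotics of the maximal multiplicity of a resonance $\om$ as $\om\to\infty$ along a ray. The answer changes its form on the rays $\re\om^2=0$. The proofs use a trace formula for the length, the behaviour of the phase under a change of damping, and logarithmic potentials.
\end{abstract}

\noindent MSC-classes: 34L15, 35B34, 49R05, 30C15, 31A15

\tableofcontents

\section{Introduction}

A string with one damped end is a basic model of a resonator that loses energy. If its mass is given by a nonnegative measure $\dd M$ on $[0,\ell]$, its \emph{quasi-eigenvalues}, or resonances, are the numbers $\om\ne0$ for which the problem
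\begin{equation}\label{e prob}
-\frac{\dd^2}{\dd M\dd x}y=\om^2y,\qquad \partial_x^-y(0)=0,\qquad y(\ell)+\frac{\ii}{\om}\,\partial_x^+y(\ell)=0
\end{equation}
has a nontrivial solution \cite{A75,KN89}. The same problem describes layered optical cavities and $LC$ ladders terminated by a resistor.

Karabash \cite{Ka14} optimized one quasi-eigenvalue over the admissible family
\[
\A:=\{\dd M\ge0\text{ on }[0,\ell]\ :\ \|\dd M\|\le m\},\qquad m,\ell>0 .
\]
He proved that strings of minimal decay consist of finitely many point masses, and found them for small frequencies. Much of his technique is needed because quasi-eigenvalues can merge. This suggests a question about the same family: \emph{how many quasi-eigenvalues can one admissible string bring into a given set, for instance into a disc or into a single point?}

For undamped strings the answer is due to Krein \cite{K51}. All eigenvalues are simple, and if the right end is fixed, the $k$-th pair $\pm\om$ satisfies the sharp bound $\sqrt{m\ell}\,|\om|\ge2k-1$. The usual proof cuts the string at the nodes of an eigenfunction. Modes of (\ref{e prob}) with $\om^2\notin\RR$ have no nodes.

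We know of the following results for (\ref{e prob}). Krein and Nudelman \cite{KN89} described all possible spectra when the length is unrestricted, and showed that $\sum\im(1/\om_j)\le\|\dd M\|$. From their work, Karabash \cite[Lemma 4.1]{Ka13} derived bounds on the multiplicity $r$ of a quasi-eigenvalue $\om\notin\ii\RR$. For $\A$ they give
\begin{equation}\label{e old}
r\le\frac{m|\om|^2}{2|\im\om|},\qquad r\le m\ell|\om|^2 .
\end{equation}
Jensen's formula gives a linear bound on the number of resonances in a disc, with a constant that is not optimal; see \cite{Ko} for such estimates in the Schr\"odinger case. The optimal control method of \cite{KKV} concerns one resonance at a time.

This paper contains three results. The first, Theorem \ref{t main}, is the inequality in the abstract together with all its cases of equality. It implies that the disc $|\om|\le R$ contains fewer than $\frac\pi2(1+\sqrt{m\ell}\,R)$ quasi-eigenvalues. The leading constant $\pi/2$ is optimal, whereas Krein's constant is $1$. The extremal spectrum is the set of poles of a Butterworth filter \cite{B30} of order $2k+1$ with the non-oscillating pole removed.

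The second result, Theorem \ref{t distr}, answers the question for general sets at high frequencies. It gives necessary and sufficient conditions for a measure to be a limit of rescaled spectra of admissible strings. The third, Theorem \ref{t mult}, gives the asymptotics of the maximal multiplicity along every ray in the lower half-plane.

Section \ref{s stat} states the problems, and Section \ref{s prop} contains the trace formulae. The formula for the mass is from \cite{KN89}. The formula for the length is an elementary relative of the trace formulae and entropy identities for strings in \cite{EK,BD}, and the use of sum rules with nonnegative terms is familiar from \cite{KS}. The three theorems are proved in Sections \ref{s main}--\ref{s mult}. The Appendix constructs strings with a prescribed distribution of resonances. It uses a standard discretization of potentials from the theory of multipliers \cite{Koo}.

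\medskip\noindent\textbf{Notation.} $\CC_\pm=\{\pm\im z>0\}$. Integrals in $\dd x$ without limits are over $\RR$. Zeros are counted with multiplicities. A set or a measure is \emph{symmetric} if it is invariant under $\om\mapsto-\overline\om$. A string is \emph{discrete} if it consists of finitely many point masses. By $\delta_\om$ we denote the unit mass at $\om$.

\section{Three extremal problems}\label{s stat}

Let $\vphi(x,z)$ solve $\vphi(x)=1-z^2\int_{[0,x]}(x-t)\vphi(t)\,\dd M(t)$. The \emph{characteristic determinant} of $\dd M$ is
\[
F(z)=F(z;\dd M):=\vphi(\ell,z)+\frac\ii z\,\partial_x^+\vphi(\ell,z).
\]
It is entire, $F(0)=1$, $\ii F'(0)=\|\dd M\|$, and $F(-\overline z)=\overline{F(z)}$. Its zeros lie in $\CC_-$. They are the quasi-eigenvalues, and their orders are the multiplicities \cite[Section 3]{Ka14}. We number them so that $|\om_1|\le|\om_2|\le\dots$, and put $|\om_j|=\infty$ if there are fewer than $j$ zeros. Quasi-eigenvalues outside $\ii\RR$ come in pairs $\om,-\overline\om$, so even indices are the natural ones.

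The first problem is to minimize $|\om_{2k}|$ over $\A$. The other two are to determine the following objects.

\begin{defn}
(i) Put $\mu_R(\dd M):=R^{-1}\sum_j\delta_{\om_j/R}$. A locally finite measure $\mu$ on $\overline{\CC_-}$ is an \emph{admissible distribution} if $\mu_{R_n}(\dd M_n)\to\mu$ vaguely for some $\dd M_n\in\A$ and $R_n\to\infty$.

(ii) The \emph{maximal multiplicity} $r_{\max}(\om)$ is the largest order of $\om$ as a zero of $F(\cdot;\dd M)$ over $\dd M\in\A$.
\end{defn}

\section{Properties of characteristic determinants}\label{s prop}

\subsection{Discrete strings and trace formulae}

Put $s=-\ii z$. For a discrete string, the vector $(\vphi,\partial_x\vphi/s)^\top$ starts from $(1,0)^\top$. It is multiplied by
\begin{equation}\label{e matr}
\begin{pmatrix}1&0\\ m_js&1\end{pmatrix}\text{ at a mass }m_j,\qquad
\begin{pmatrix}1&l_js\\0&1\end{pmatrix}\text{ across a gap of length }l_j .
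\end{equation}
The determinant $F$ is the sum of the final components.

\begin{lem}\label{l basic}
(i) If $\dd M_n\to\dd M$ weakly* in $\A$, the determinants converge locally uniformly.

(ii) A string from $\A$ satisfies $|F(z)|\le e^{(m+\ell)|z|}$ and has at most $e(m+\ell)R$ quasi-eigenvalues in $|\om|\le R$.

(iii) If $F(\cdot;\dd M)$ is a polynomial, then $\dd M$ is discrete.
\end{lem}

\begin{proof}
(i) For bounded $z$ the solutions $\vphi$ are uniformly bounded and Lipschitz in $x$ \cite[Lemma 3.2]{Ka14}. By the Arzel\`a--Ascoli theorem we can pass to the limit in the integral equation, whose solution is unique.

(ii) For discrete strings the first bound follows from (\ref{e matr}), and such strings are weakly* dense in $\A$. The second bound is Jensen's inequality.

(iii) The coefficient of $(-z^2)^j$ in $F$ is the integral of $(t_2-t_1)\cdots(\ell-t_j)$ over $t_1<\dots<t_j<\ell$ against $\dd M^{\otimes j}$. It is positive for all $j$ if the support is infinite.
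\end{proof}

Let $\Pol$ be the set of polynomials $F$ with $F(0)=1$, $F(-\overline z)=\overline{F(z)}$, and all zeros in $\CC_-$. Define
\[
\sM(F):=\ii F'(0),\quad
\sL(F):=\sM(F)+\frac1\pi\int\frac{|F(x)|^{-2}-1}{x^2}\,\dd x,\quad
\sI(F):=\frac1\pi\int\frac{\log|F(x)|}{x^2}\,\dd x .
\]
The integrands are regular at $0$, since $|F(x)|^2=F(x)F(-x)$ is even. For $\ka>0$, put
\[
F^{[\ka]}(z):=\tfrac{1+\ka}2F(z)+\tfrac{1-\ka}2F(-z).
\]
On $\RR$ this operation keeps $\re F$ and multiplies $\im F$ by $\ka$.

\begin{lem}\label{l trace}
Each $F\in\Pol$ is the determinant of exactly one finite system of point masses on $(-\infty,\ell]$. Its total mass is
\begin{equation}\label{e mass}
\sM(F)=\sum_{F(\om)=0}\im\frac1\om=\sI(F),
\end{equation}
and the distance from its leftmost mass to $\ell$ is $\sL(F)$ (zero if $F\equiv1$). Thus $F$ comes from $\A$ if and only if $\sM(F)\le m$ and $\sL(F)\le\ell$. Moreover, for $\ka,R>0$ the polynomial $G(z)=F^{[\ka]}(Rz)$ belongs to $\Pol$, and
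\begin{equation}\label{e scale}
\sM(G)=\ka R\,\sM(F),\qquad\sL(G)=\ka^{-1}R\,\sL(F).
\end{equation}
\end{lem}

\begin{proof}
The first statement is classical. In the variable $s$, $F$ is a real Hurwitz polynomial, and the masses and gaps are the coefficients of the Stieltjes continued fraction for the ratio of its odd and even parts \cite[Chapter XV]{G}; see also \cite[Theorem 3.1]{KN89}. Formula (\ref{e mass}) follows from $F=\prod(1-z/\om)$ and
\begin{equation}\label{e one}
\frac1{2\pi}\int\log\Bigl|1-\frac{x^2}{\om^2}\Bigr|\frac{\dd x}{x^2}=\im\frac1\om,\qquad\om\in\CC_- .
\end{equation}

Let $L$ be the distance in question. Let $\psi$ be the solution with $\psi=0$ and $\partial_x\psi=1$ at the leftmost mass $m_1$, and put $Y=\psi(\ell)+\frac\ii z\partial_x^+\psi(\ell)$. By (\ref{e matr}), $0\le Y/F\le1/(m_1s^2)$ for $s>0$. Also $Y=\ii/z+L+O(z)$ near $0$. So the rational function $g=Y/F-\ii/z$ has no poles in $\overline{\CC_+}$, vanishes at $\infty$, and $g(0)=L-\sM(F)$. The Wronskian of $\vphi$ and $\psi$ is $1$, whence $\im g(x)=(|F(x)|^{-2}-1)/x$ on $\RR$. Cauchy's formula $g(0)=\frac1\pi\int\im g(x)\,\dd x/x$ gives $L=\sL(F)$.

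Finally, (\ref{e matr}) shows that $G$ is obtained by multiplying all masses by $\ka R$ and all gaps by $R/\ka$.
\end{proof}

With a bounded even function $\rho$ we associate
\[
h_\rho(\om):=\frac1{2\pi}\int\log\Bigl|1-\frac{x^2}{\om^2}\Bigr|\,\frac{1-\rho(x)}{x^2}\,\dd x .
\]
This function is continuous for $\om\neq0$ and harmonic in $\CC_-$. For $F\in\Pol$,
\begin{equation}\label{e sumh}
\sum_{F(\om)=0}h_\rho(\om)=\frac1\pi\int\log|F(x)|\,\frac{1-\rho(x)}{x^2}\,\dd x .
\end{equation}

\subsection{Limits of polynomials}

This subsection is not needed for Theorem \ref{t main}. Let $\Ent$ consist of the locally uniform limits $G$ of polynomials from $\Pol$ that have no real zeros and for which the integrals in $\sL(G)$ and $\sI(G)$ converge absolutely.

\begin{lem}\label{l ent}
Let $G\in\Ent$ and $\ka>0$. Then $\sL(G^{[\ka]})=\sL(G)/\ka$. The numbers $\sM(G)$ and $\sL(G)$ are nonnegative, and
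\[
\sM(G)-\sI(G)\le\sqrt{\sM(G)\sL(G)} .
\]
\end{lem}

\begin{proof}
As for polynomials from $\Pol$, we have $|G(z)|\ge|G(\re z)|$ and $|G(z)|\ge|G(-z)|$ in $\CC_+$. So there $G^{[\ka]}/G$ takes values in the disc whose diameter joins $1$ and $\ka$. Hence $Y_1=\log(G^{[\ka]}/G)$ is bounded, and $Y_2=1/(GG^{[\ka]})$ belongs to $(z+\ii)^2H^1(\CC_+)$. Both functions are Poisson integrals of their boundary values. Letting $y\to0+$ in the Poisson formula for $(\re Y_j(\ii y)-Y_j(0))/y$, we get
\[
\frac1\pi\int\frac{\re Y_1}{x^2}\,\dd x=(\ka-1)\sM(G),\qquad
\frac1\pi\int\frac{\re Y_2-1}{x^2}\,\dd x=-(\ka+1)\sM(G).
\]
Since $\sM(G^{[\ka]})=\ka\sM(G)$, the first formula says that $\sM-\sI$ is the same for $G$ and $G^{[\ka]}$. On $\RR$,
\[
\ka|G^{[\ka]}|^{-2}-|G|^{-2}=(\ka-1)\re Y_2 ,
\]
so the second formula gives $\ka\sL(G^{[\ka]})=\sL(G)$. The inequality $w-1-\log w\ge0$ with $w=|G^{[\ka]}|^{-2}$ now yields
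\[
2\bigl(\sM(G)-\sI(G)\bigr)\le\ka\sM(G)+\ka^{-1}\sL(G).
\]
This holds for all $\ka>0$, which proves the remaining statements.
\end{proof}

\section{The sharp bound for the $k$-th pair of quasi-eigenvalues}\label{s main}

For $k\in\NN$, put $b_j:=2\cos\frac{j\pi}{2k+1}$ and
\[
E_k(z):=\prod_{j=1}^k(1-\ii b_jz-z^2),\qquad c_k:=\sum_{j=1}^kb_j=\frac1{\sin\frac\pi{4k+2}}-1 .
\]
The zeros of $E_k$ are $-\ii e^{\pm\ii j\pi/(2k+1)}$, $1\le j\le k$. So $E_k\in\Pol$.

\begin{thm}\label{t main}
Let $k\in\NN$ and $\ka=\sqrt{m/\ell}$.

(i) Every $\dd M\in\A$ satisfies $\sqrt{m\ell}\,|\om_{2k}|\ge c_k$.

(ii) Equality can hold only for the string with determinant $E_k^{[\ka]}(\sqrt{m\ell}\,z/c_k)$. This string belongs to $\A$ and consists of $k$ point masses. Their sum is $m$, and the first of them is at $0$.

(iii) This string gives equality if and only if all roots of
\begin{equation}\label{e crit}
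(1+\ka)\prod_{j=1}^k(u+b_j)+(1-\ka)\prod_{j=1}^k(u-b_j)
\end{equation}
lie in $[-2,2]$. This holds when $m/\ell$ is in a neighborhood of $1$, which depends on $k$.
\end{thm}

The proof is given in Subsection \ref{ss proof main}.

\begin{cor}
Every $\dd M\in\A$ has fewer than $\frac\pi2(1+\sqrt{m\ell}\,R)$ quasi-eigenvalues in $|\om|\le R$. If $m=\ell$, then for each $R>0$ some $\dd M\in\A$ has more than $\frac\pi2\sqrt{m\ell}\,R-2$ of them.
\end{cor}

Indeed, $\frac{4k+2}\pi-1<c_k<\frac{4k}\pi$.

\begin{ex}
We have $c_1=1$, and equality is attained exactly when $m\le4\ell$. Next, $c_2=\sqrt5$, and (\ref{e crit}) equals $2(u^2+\sqrt5\,\ka u+1)$. So $m\ell|\om_4|^2\ge5$, and equality is attained exactly when $\frac45\le\frac m\ell\le\frac54$. The optimal string has two masses $m/2$, placed at $0$ and $4\ell/5$.
\end{ex}

\subsection{An inequality for the phase}

For $F\in\Pol$, let $\theta_F$ be the continuous branch of $-\arg F$ on $\RR$ with $\theta_F(0)=0$. The operation $F\mapsto F^{[\ka]}$ may move zeros out of the unit disc. The next lemma gives a weaker property that it preserves.

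\begin{lem}\label{l phase}
Let $G\in\Pol$ have at least $2k$ zeros in $|z|\le1$, and let $F=G^{[\ka]}$ with any $\ka>0$. Then
\begin{equation}\label{e phase}
\theta_F(x)+\theta_F(1/x)\ge k\pi\qquad\text{for all }x>0 .
\end{equation}
For $F=E_k$, equality holds for all $x$.
\end{lem}

\begin{proof}
Since $\theta_G$ is odd, it is the sum over the zeros $\om$ of the increasing functions
\[
\theta_\om(x)=\frac12\int_{-x}^x\frac{|\im\om|}{|t-\om|^2}\,\dd t .
\]
The substitution $t\mapsto|\om|^2/t$ gives $\theta_\om(x)+\theta_\om(|\om|^2/x)=\pi/2$. So $\theta_\om(x)+\theta_\om(1/x)\ge\pi/2$ if $|\om|\le1$, with equality if $|\om|=1$. This proves the lemma for $\ka=1$.

In general $\theta_F=g\circ\theta_G$, where $g(\theta)=\arg(\cos\theta+\ii\ka\sin\theta)$ and $g(0)=0$. The function $g$ is increasing and $g(k\pi-\theta)=k\pi-g(\theta)$. It remains to apply $g$ to the inequality $\theta_G(1/x)\ge k\pi-\theta_G(x)$.
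\end{proof}

\subsection{Comparison with the polynomial $E_k$}

In this subsection,
\[
\rho(x):=|E_k(x)|^{-2}=\frac{1+x^2}{1+x^{4k+2}},\qquad q(x):=\frac{\rho(x)-1}{x^2}=\frac{1-x^{4k}}{1+x^{4k+2}} .
\]
The function $q$ decreases on $[0,1]$ from $1$ to $0$, and $x^{-2}q(1/x)=-q(x)$. In particular $\int q\,\dd x=0$, and so
\begin{equation}\label{e Ek}
\sL(E_k)=\sM(E_k)=c_k .
\end{equation}

\begin{prop}\label{p comp}
Let $F\in\Pol$ satisfy (\ref{e phase}), and let $w=|F|^{-2}$. Then
\[
\sM(F)+\sL(F)\ge2c_k+\Delta(F),\qquad\Delta(F):=\frac1\pi\int\Bigl(w-\rho-\rho\log\frac w\rho\Bigr)\frac{\dd x}{x^2}.
\]
The integrand of $\Delta(F)$ is nonnegative and vanishes only where $w=\rho$.
\end{prop}

\begin{proof}
\emph{Step 1: reduction to a sum over zeros.} Put $h=h_\rho$ and $S(F)=\sum_{F(\om)=0}h(\om)$. By (\ref{e mass}),
\[
\sM(F)+\sL(F)=\frac1\pi\int(w-1-\log w)\,\frac{\dd x}{x^2}.
\]
We split the integrand as
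\[
w-1-\log w=\Bigl(w-\rho-\rho\log\frac w\rho\Bigr)+(\rho-1)\log w+(\rho-1-\rho\log\rho).
\]
By (\ref{e sumh}) the second term contributes $2S(F)$. The third does not depend on $F$. Subtracting the same identity for $E_k$, we obtain
\[
\sM(F)+\sL(F)-2c_k=\Delta(F)+2\bigl(S(F)-S(E_k)\bigr).
\]

\emph{Step 2: the shape of $h$.} The symmetry of $q$ allows us to fold the integral defining $h$ onto $[0,1]$:
\[
h(\om)=\frac1\pi\int_0^1\log\left|\frac{1-t^2\om^2}{t^2(\om^2-t^2)}\right|q(t)\,\dd t .
\]
So $h$ is continuous on the Riemann sphere, $h(\infty)=0$, and $h(x)+h(1/x)$ is constant.

We claim that $h$ decreases on $[0,1]$. The term $\log(1-t^2x^2)$ decreases in $x$. The integral $\int_0^b\log|x^2-t^2|\,\dd t$ increases in $x>0$, because its derivative is $\log\bigl|\frac{x+b}{x-b}\bigr|$. On $[0,1]$ the function $q$ is a positive superposition of indicators of intervals $[0,b]$, and the claim follows.

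\emph{Step 3: $S(F)\ge S(E_k)$.} We express each $h(\om)$ by the Poisson formula, integrate by parts, and use that $h(x)+h(1/x)$ is constant. This gives
\[
S(F)=\frac2\pi\int_0^\infty h\,\dd\theta_F=\frac2\pi\int_0^1\bigl[\theta_F(x)+\theta_F(1/x)\bigr]\,\dd(-h)(x).
\]
The measure $\dd(-h)$ is nonnegative. The bracket is at least $k\pi$ for $F$ and equals $k\pi$ for $E_k$.
\end{proof}

\subsection{Proof of Theorem \ref{t main}}\label{ss proof main}

\textbf{(i)} Suppose $R:=|\om_{2k}|<\infty$, and put $\widetilde F(z):=F^{[1/\ka]}(Rz)$. Let first $\dd M$ be discrete. By (\ref{e scale}), both $\sM(\widetilde F)$ and $\sL(\widetilde F)$ are at most $\sqrt{m\ell}\,R$. Lemma \ref{l phase} and Proposition \ref{p comp} give
\begin{equation}\label{e stab}
2\sqrt{m\ell}\,R\ \ge\ 2c_k+\Delta(\widetilde F).
\end{equation}
A general $\dd M\in\A$ is a weak* limit of discrete admissible strings. By Lemma \ref{l basic} and Hurwitz's theorem, the corresponding numbers $R$ and functions $\widetilde F$ converge. So (\ref{e stab}) remains true by Fatou's lemma.

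\textbf{(ii)} In the case of equality $\Delta(\widetilde F)=0$, and hence $\widetilde F(z)\widetilde F(-z)=E_k(z)E_k(-z)$. The function $\widetilde F$ has exponential type and no zeros in $\CC_+$. Therefore $\widetilde F=e^{-\ii az}E_k$ with real $a$. As a limit of polynomials from $\Pol$, it satisfies $\widetilde F(\ii y)\ge1$ for $y>0$, so $a\ge0$. On the other hand, $a+c_k=\sM(\widetilde F)\le\sqrt{m\ell}\,R=c_k$. Thus $a=0$ and $F(z)=E_k^{[\ka]}(z/R)$.

By Lemmas \ref{l basic} (iii) and \ref{l trace}, this determines the string. It has $k$ masses since $\deg F=2k$. By (\ref{e scale}) and (\ref{e Ek}), $\sM(F)=m$ and $\sL(F)=\ell$.

\textbf{(iii)} The product of the moduli of the $2k$ zeros of $E_k^{[\ka]}$ is $1$. So equality holds exactly when all of them lie on the unit circle. With $s=-\ii z$ and $u=s+1/s$, the function $2s^{-k}E_k^{[\ka]}$ is the polynomial (\ref{e crit}). Also, $|s|=1$ if and only if $u\in[-2,2]$. For $\ka=1$ the roots $-b_j$ are simple and lie in $(-2,2)$. This persists for $\ka$ near $1$, because the polynomial is real. \qed

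\section{Admissible distributions of quasi-eigenvalues}\label{s distr}

Let $\mu$ be a symmetric measure on $\overline{\CC_-}$ \emph{of linear growth}. By this we mean that $\mu\{|\om|\le t\}\le ct$ for some $c$ and all $t>0$. Put
\[
T(\mu):=\int\im\frac1\om\,\dd\mu(\om),\qquad
u_\mu(z):=\frac12\int\log\Bigl|\Bigl(1-\frac z\om\Bigr)\Bigl(1+\frac z{\overline\om}\Bigr)\Bigr|\,\dd\mu(\om),\quad z\in\overline{\CC_+}.
\]
On $\RR$, the function $u_\mu(x)=\frac12\int\log|1-x^2/\om^2|\,\dd\mu$ is upper semicontinuous. If $T(\mu)<\infty$, then $u_\mu$ is harmonic in $\CC_+$. Define
\[
\Gamma(T):=T+\sqrt{(m-T)(\ell-T)},\qquad0\le T\le\min(m,\ell).
\]
This function is positive and nonincreasing.

\begin{thm}\label{t distr}
A measure $\mu$ on $\overline{\CC_-}$ is an admissible distribution if and only if the following three conditions hold:

(a) $\mu$ is symmetric, has linear growth, and $T(\mu)\le\min(m,\ell)$;

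(b) $u_\mu(x)\ge0$ for all $x\in\RR$;

(c) $u_\mu(\ii y)\le\Gamma(T(\mu))\,y$ for all $y>0$.
\end{thm}

\subsection{Necessity}

We prove a slightly stronger statement, which is also used in Section \ref{s mult}.

\begin{prop}\label{p nec}
An admissible distribution $\mu$ satisfies (a) and (b). Suppose that $\rho\ge0$ is bounded and even, that $\rho(x)\to1$ as $x\to0$, and that $h_\rho\ge0$ in $\CC_-$. Then
\begin{equation}\label{e test}
\int h_\rho\,\dd\mu\le\Gamma(T(\mu)).
\end{equation}
\end{prop}

Condition (c) is the case $\rho(x)=y^2/(x^2+y^2)$, in which $h_\rho(\om)=y^{-1}\log|1-\ii y/\om|\ge0$.

\begin{proof}
Let $\mu_n:=\mu_{R_n}(\dd M_n)\to\mu$. By Lemma \ref{l basic}, the measures $\mu_n$ and $\mu$ have linear growth with a common constant, and we may take $\dd M_n$ discrete. Passing to a weakly* convergent subsequence, we may assume that the determinants $F_n$ converge locally uniformly to the determinant $F$ of a string from $\A$.

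Since $F$ has no real zeros, the integrands in $\sL(F_n)$ and $\sI(F_n)$ converge uniformly on bounded intervals. So $\sL(F_n)\le\ell$ and Fatou's lemma give
\begin{equation}\label{e tail}
\sup_n\int_{|x|>1}\frac{\dd x}{x^2|F_n(x)|^2}<\infty,\qquad\sL(F)\le\ell .
\end{equation}

\emph{Step 1: condition (b).} Let $\chi$ be a continuous probability density with compact support in $\RR\setminus\{0\}$. We have $u_{\mu_n}(x)=R_n^{-1}\log|F_n(R_nx)|$. By Jensen's inequality and (\ref{e tail}),
\[
-2R_n\int\chi u_{\mu_n}\,\dd x\le\log\int\frac{\chi(x)\,\dd x}{|F_n(R_nx)|^2}\le\log R_n+O(1).
\]
The function $\om\mapsto\int\chi(x)\log|1-x^2/\om^2|\,\dd x$ is continuous for $\om\ne0$. It is $O(\log\frac1{|\om|})$ at $0$ and $O(|\om|^{-2})$ at $\infty$. The uniform linear growth therefore allows us to pass to the limit, and $\int\chi u_\mu\,\dd x\ge0$. Upper semicontinuity gives (b).

\emph{Step 2: $\int h_\rho\,\dd\mu\le\sM(F)-\sI(F)$.} By (\ref{e mass}) and (\ref{e sumh}),
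\[
\int h_\rho\,\dd\mu_n=\sM(F_n)-\frac1\pi\int\log|F_n(x)|\,\rho(x/R_n)\,\frac{\dd x}{x^2}.
\]
On $|x|\le K$ the last integrand tends uniformly to $x^{-2}\log|F|$. The integral over $|x|>K$ is at least $-\mathrm{const}\cdot K^{-1/2}$, uniformly in $n$. This follows from $\log|F_n|\ge-|F_n|^{-1}$, the Cauchy--Schwarz inequality, and (\ref{e tail}). Since $h_\rho\ge0$, we also have $\int h_\rho\,\dd\mu\le\liminf\int h_\rho\,\dd\mu_n$. Letting $n\to\infty$ and then $K\to\infty$ proves the claim. For $\rho\equiv1$ it shows that $\sI(F)<\infty$. Hence $F\in\Ent$.

\emph{Step 3: removal of the non-real part of $\mu$.} Let $S\subset\CC_-$ be compact and symmetric, with boundary of $\mu$-measure zero. Put $T:=T(\mu|_S)$. Let $P_n\in\Pol$ be the factor of $F_n$ formed by its zeros in $R_nS$. For these zeros, $\sum\om^{-1}\to\ii T$ and $\sum|\om|^{-2}\to0$. So $P_n\to e^{-\ii Tz}$, and
\[
G:=e^{\ii Tz}F=\lim F_n/P_n\in\Ent .
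\]
Since $|G|=|F|$ on $\RR$, we have
\[
\sM(G)=\sM(F)-T\le m-T,\qquad\sL(G)=\sL(F)-T\le\ell-T,\qquad\sI(G)=\sI(F).
\]
Lemma \ref{l ent} gives $T\le\min(m,\ell)$ and $\sM(F)-\sI(F)\le\Gamma(T)$. Letting $S$ exhaust $\CC_-$, we obtain (a) and (\ref{e test}).
\end{proof}

\subsection{Sufficiency}

The next proposition is proved in the Appendix.

\begin{prop}\label{p constr}
Let $\la$ be a symmetric measure with finite support in $\CC_-$, and let $T=T(\la)$. Let $\nu$ be an even measure of linear growth with compact support in $\RR$, such that $u_\nu(\ii y)/y\to C$ as $y\to0+$. Assume that
\[
u_{\la+\nu}\ge0\text{ on }\RR,\qquad T<\min(m,\ell),\qquad C^2<(m-T)(\ell-T).
\]
Then for all large $R$ there are discrete strings $\dd M_R\in\A$ with $\mu_R(\dd M_R)\to\la+\nu$. For each atom $\om$ of $\la$, the number $R\om$ is a quasi-eigenvalue of $\dd M_R$ of multiplicity at least $R\la\{\om\}$.
\end{prop}

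Let $\mu$ satisfy (a)--(c). The vague topology is metrizable, so the admissible distributions form a closed set. It is thus enough to approximate $\mu$ by measures $\la+\nu$ as in Proposition \ref{p constr}.

\emph{Step 1: strict inequalities.} In $\CC_+$ we have $u_\mu(z)\ge u_\mu(\re z)\ge0$. By the Herglotz representation, $u_\mu(\ii y)/y$ has a limit $\tau$ as $y\to0+$. Replacing $\mu$ by $(1-\ep)\mu$, we may assume that $T(\mu)<\min(m,\ell)$ and $\tau<\Gamma(T(\mu))$.

\emph{Step 2: balayage.} Take a large compact symmetric set $S\subset\CC_-$, and put
\[
\la:=\mu|_S,\qquad\dd\nu(t):=\dd\mu|_\RR(t)+\Bigl(\frac1\pi\int_{\CC_-\setminus S}\frac{|\im\om|}{|t-\om|^2}\,\dd\mu(\om)\Bigr)\dd t .
\]
The Poisson formula for $\om\mapsto\log|1-z/\om|$ gives $u_{\la+\nu}=u_\mu$ on $\overline{\CC_+}$. The integral of $\log(1+t^{-2})$ against the second term of $\nu$ equals $2\int_{\CC_-\setminus S}\log|1-\ii/\om|\,\dd\mu$. Hence $\la+\nu\to\mu$ vaguely as $S$ exhausts $\CC_-$. The measure $\nu$ has linear growth, since $\nu[0,y]\log2\le u_\nu(\ii y)\le u_\mu(\ii y)$. Finally,
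\[
\frac{u_\nu(\ii y)}y\ \to\ C:=\tau-T(\la),\qquad0\le C<\Gamma(T(\la))-T(\la).
\]

\emph{Step 3: truncation.} Restrict $\nu$ to $[-X,X]$, where $X\ge\max_S|\om|$ is large. This does not change $C$. It also preserves $u_{\la+\nu}\ge0$ on $\RR$. Indeed, for $|x|\le\sqrt2X$ the removed terms $\log|1-x^2/t^2|$ are nonpositive. For $|x|\ge\sqrt2X$ all the remaining terms are nonnegative.

\emph{Step 4: finite support.} The ratio $\log|1-x^2/\om^2|/\log(1+x^2)$ extends continuously to $(x,\om)\in[-\infty,\infty]\times S$. So there are symmetric measures $\la'$ with finite support in $S$, arbitrarily close to $\la$, such that $|u_{\la'}-u_\la|\le\frac\ep2\log(1+x^2)$ on $\RR$. The right-hand side is the potential of $\ep\delta_{-\ii}$. For small $\ep$, the pair $\la'+\ep\delta_{-\ii}$, $\nu$ satisfies the assumptions of Proposition \ref{p constr}. This proves Theorem \ref{t distr}. \qed

\section{Calculation of the maximal multiplicity}\label{s mult}

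Let $\ga=0.8335\dots$ be the root in $(0,1)$ of $\ga\log\frac{1+\ga}{1-\ga}=2$. For $a>0$ and $z\notin[-a,a]$, put $\eta_a(z):=\sqrt{1-a^2/z^2}$ with $\re\eta_a>0$. Define
\[
D_a(\om):=\frac1a\left(\ga\log\left|\frac{\eta_a(\om)+\ga}{\eta_a(\om)-\ga}\right|-2\re\eta_a(\om)\right),\qquad D(\om):=\sup_{a>0}D_a(\om).
\]

\begin{thm}\label{t mult}
Let $\om\in\CC_-$. Put $T=2\im(1/\om)$ if $\re\om\neq0$, and $T=\im(1/\om)$ if $\re\om=0$. Then
\begin{equation}\label{e rmax}
\lim_{R\to\infty}\frac{r_{\max}(R\om)}R=\frac{2m\ell}{(m+\ell)T+\sqrt{(m-\ell)^2T^2+4m\ell D(\om)^2}} .
\end{equation}
If $\re\om^2\le0$, then $D(\om)=0$ and the limit is $\min(m,\ell)/T$. If $\re\om^2>0$, then $D(\om)>0$ and the limit is strictly smaller.
\end{thm}

In particular, the first bound in (\ref{e old}) is asymptotically sharp exactly when $\re\om^2\le0$ and $m\le\ell$. The proof needs a test function for Proposition \ref{p nec} and a matching measure $\nu$ for Proposition \ref{p constr}.

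\subsection{The test function}

Put $b:=a/\sqrt{1-\ga^2}$, and consider the positive measure
\[
\dd\sigma_a(x):=\mathbf 1_{(-a,a)}(x)\,\frac{\sqrt{1-x^2/a^2}}{1-x^2/b^2}\,\frac{\dd x}{\pi x^2}+\frac\ga{2a}(\delta_b+\delta_{-b}).
\]

\begin{lem}\label{l dual}
Let $\om\in\CC_-$. Then:

(i) $D_a(\om)=-\int\log|1-x^2/\om^2|\,\dd\sigma_a(x)$.

(ii) $2\im(1/\om)+D_a(\om)\ge0$.

(iii) If $\re\om^2\le0$, then $D(\om)=0$. Otherwise $D(\om)>0$ and the supremum is attained.
\end{lem}

\begin{proof}
(i) Put $\xi=\om^{-2}$ and $\eta=\sqrt{1-a^2\xi}$. Then $-D_a$ is the real part of
\[
\Omega(\xi)=\frac1a\Bigl(2\eta-\ga\log\frac{\eta+\ga}{\eta-\ga}\Bigr),\qquad\text{and}\qquad\Omega'(\xi)=\frac{\sqrt{1-a^2\xi}}{a(\xi-b^{-2})}.
\]
The function $\Omega'$ vanishes at $\infty$ and has residue $\ga/a$ at $b^{-2}$. Cauchy's formula in $\CC\setminus[a^{-2},\infty)$ and the substitution $t=x^{-2}$ give
\[
\Omega'(\xi)=\frac{\ga/a}{\xi-b^{-2}}+\frac1\pi\int_{a^{-2}}^\infty\frac{\sqrt{a^2t-1}}{a(t-b^{-2})}\,\frac{\dd t}{\xi-t}=\int\frac{\dd\sigma_a(x)}{\xi-x^{-2}} .
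\]
By the choice of $\ga$, $\re\Omega(0)=0$. Integration in $\xi$ proves (i).

(ii) The function in question is harmonic in $\CC_-$. Put $\zeta=-\ii/\om$, so that $\re\zeta=\im(1/\om)$. The numbers $\zeta$ and $\eta/a=\sqrt{a^{-2}+\zeta^2}$ lie in the same quadrant, and therefore $|\eta/a-\zeta|^2\le|\eta^2/a^2-\zeta^2|=a^{-2}$. Hence the function is bounded below by $-2/a$.

By the Phragm\'en--Lindel\"of principle, it is enough to check that $D_a\ge0$ on $\RR\setminus\{0\}$. For $0<|\om|\le a$, $\eta$ is imaginary and $D_a=0$. For $|\om|>a$ we have $\eta\in(0,1)$. As a function of $\eta$, $aD_a$ vanishes at $0$ and at $1$, and its derivative is $2\eta^2/(\ga^2-\eta^2)$. So it is positive in between.

(iii) We have $D_a(\om)=\frac a{1-\ga^2}\re\om^{-2}+O(a^3)$ as $a\to0$, and $D_a(\om)\to-2\im(1/\om)<0$ as $a\to\infty$. If $\re\om^2\le0$, then $D_a(\om)\le0$ by (i). These facts give (iii).
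\end{proof}

\subsection{The extremal distribution}

\begin{lem}\label{l primal}
For each $\om\in\CC_-$ there is an even measure $\nu$ of linear growth with compact support in $\RR$ such that
\[
u_\nu(x)+\log|1-x^2/\om^2|\ge0\ \text{ on }\RR,\qquad\lim_{y\to0+}u_\nu(\ii y)/y=D(\om).
\]
\end{lem}

\begin{proof}
If $\re\om^2\le0$, take $\nu=0$. Otherwise let $a$ maximize $D_a(\om)$. Put
\[
\eta=\eta_a(\om)\notin\RR,\qquad p=\re\eta,\qquad d=\frac\ga2\log\Bigl|\frac{\eta+\ga}{\eta-\ga}\Bigr|,
\]
so that $2(d-p)/a=D(\om)>0$. Consider
\[
U(\zeta):=d\log\Bigl|\frac{1+\zeta}{1-\zeta}\Bigr|-\frac12\log\left|\frac{(\eta+\zeta)(\overline\eta+\zeta)}{(\eta-\zeta)(\overline\eta-\zeta)}\right| .
\]
Locally $U=\re\Psi$, where
\[
\Psi'(\zeta)=\frac{2d}{1-\zeta^2}-\frac\eta{\eta^2-\zeta^2}-\frac{\overline\eta}{\overline\eta^2-\zeta^2}
=\frac{2Q(\zeta^2)}{(1-\zeta^2)(\eta^2-\zeta^2)(\overline\eta^2-\zeta^2)} .
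\]
Here $Q$ is a real quadratic polynomial with leading coefficient $d-p>0$.

\emph{Step 1: the sign of $U$.} By the definitions of $\ga$ and $d$, $U(0)=U(\ga)=0$. Since $a\,\partial_a\eta=(\eta^2-1)/\eta$, the condition $\partial_aD_a(\om)=0$ reads
\[
\re\frac{\eta(\eta^2-1)}{\ga^2-\eta^2}=d-p,\qquad\text{that is,}\qquad d=(1-\ga^2)\re\frac\eta{\eta^2-\ga^2}.
\]
This means that $\Psi'(\ga)=0$. By Rolle's theorem, the other root of $Q$ lies in $(0,\ga^2)$.

So the derivative of $U$ has the signs $+,-,+$ on $(0,1)$, and hence $U\ge0$ there. Moreover, $Q>0$ on $(-\infty,0]$, so $\Psi'>0$ on $\ii\RR$. We also have $U=0$ on $\ii\RR$ and $\Psi(\zeta)=\mathrm{const}+2(d-p)/\zeta+O(\zeta^{-3})$ near $\infty$. Therefore $U>0$ at all points of the right half-plane that are close enough to $\ii\RR\cup\{\infty\}$.

\emph{Step 2: the measure.} Extend $U(\eta_a(z))$ by zero to $[-a,a]$. Near this interval the extension is continuous and nonnegative, and it is harmonic off the interval. So it is subharmonic there. In
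\[
v(z):=U(\eta_a(z))-\tfrac12\log\bigl|(1-z^2/\om^2)(1-z^2/\overline\om^2)\bigr|
\]
the singularities at $\pm\om$ and $\pm\overline\om$ cancel. Thus $v$ is even and subharmonic in $\CC$, and harmonic off $[-a,a]$. It is $O(\log|z|)$ at $\infty$, and $v(0)=0$. By the Riesz representation, $v=u_\nu$ in $\overline{\CC_+}$ for an even positive measure $\nu$ on $[-a,a]$.

For real $x$ we get $u_\nu(x)+\log|1-x^2/\om^2|=U(\eta_a(x))\ge0$. As $y\to0+$, we have $\eta_a(\ii y)\sim a/y$, and so $u_\nu(\ii y)/y\to2(d-p)/a$. Linear growth follows from $\nu[0,y]\log2\le u_\nu(\ii y)$.
\end{proof}

\subsection{Proof of Theorem \ref{t mult}}

Let $\la_0$ be the counting measure of the set $\{\om,-\overline\om\}$, so that $T(\la_0)=T$. Let $r_*$ be the right-hand side of (\ref{e rmax}). Then $[0,r_*]$ is the set of $r\ge0$ such that
\begin{equation}\label{e r}
rT\le\min(m,\ell),\qquad r^2D(\om)^2\le(m-rT)(\ell-rT).
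\end{equation}
For $r<r_*$ both inequalities are strict. Apply Proposition \ref{p constr} to $r\la_0$ and $r\nu$, with $\nu$ from Lemma \ref{l primal}. It gives $r_{\max}(R\om)\ge rR$ for all large $R$.

Conversely, let $r:=\limsup r_{\max}(R\om)/R$. By Lemma \ref{l basic} (ii) and compactness, there is an admissible distribution $\mu\ge r\la_0$. So $rT\le T(\mu)\le\min(m,\ell)$, which is all we need when $D(\om)=0$.

If $D(\om)>0$, choose $a_0$ with $D_{a_0}(\om)=D(\om)$, and average $\sigma_a$ over $a\in[a_0,a_0+\ep]$. The result has the form $\rho(x)\,\dd x/(\pi x^2)$, where $\rho\ge0$ is bounded and even and $\rho(x)\to1$ as $x\to0$. By (\ref{e one}) and Lemma \ref{l dual}, $h_\rho(z)$ is the average of $\im(1/z)+\frac12D_a(z)$, and it is nonnegative. Applying (\ref{e test}) and letting $\ep\to0$, we get
\[
r\bigl(T+D(\om)\bigr)\le\Gamma(T(\mu))\le\Gamma(rT).
\]
This is the second inequality in (\ref{e r}). So $r\le r_*$. \qed

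\section{Concluding remarks}

\noindent\textbf{1. Other damping coefficients.} The boundary condition $y(\ell)+\ii\ka\,\partial_x^+y(\ell)/\om=0$ has the determinant $F^{[\ka]}$. By (\ref{e scale}), it is equivalent to (\ref{e prob}) with the constraints $\ka m$ and $\ell/\ka$. So the bound of Theorem \ref{t main} holds for every $\ka>0$. For arbitrary $m$, $\ell$, and $k$, it is attained when $\ka=\sqrt{\ell/m}$.

\medskip\noindent\textbf{2. Densities.} The absolutely continuous strings are weakly* dense in $\A$. So whenever the bound of Theorem \ref{t main} is attained over $\A$, it is also the infimum over densities $B\ge0$ with $\|B\|_1\le m$. No density attains it.

\medskip\noindent\textbf{3. An exact value of $r_{\max}$.} If $\re\om^2\le0$ and $m\le\ell$, then $r_{\max}(\om)=\lfloor m/T\rfloor$. The upper bound is that of \cite{KN89,Ka13}. For the lower bound, let $P\in\Pol$ have the zero set $\{\om,-\overline\om\}$, with simple zeros. Then $|P|\ge1$ on $\RR$, so $\sL(P^r)\le\sM(P^r)=rT$.

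\medskip\noindent\textbf{4. What is not determined.} We have not found $\min_\A|\om_{2k}|$ when the condition of Theorem \ref{t main} (iii) fails, nor the minima for odd indices $\ge3$. Formula (\ref{e rmax}) gives only the leading term.

\section{Appendix: the proof of Proposition \ref{p constr}}

Choose $\ka\ne1$ and $\ep>0$ such that
\begin{equation}\label{e room}
T+\ka C+\ep<m,\qquad T+C/\ka+\ep<\ell .
\end{equation}
If $C>0$, define $y_0>0$ by $\tanh(Cy_0)=\min(\ka,1/\ka)$. If $C=0$, take $\ka=1/2$ and $y_0=1$.

\emph{Step 1: the density of $\nu$ at zero.} The measure $\nu$ has no atoms, because $u_{\la+\nu}\ge0$. So $n_R(t):=R\,\nu[0,t/R]$ is continuous, and $n_R(t)\le ct$. For each $y>0$,
\[
\int_0^\infty\frac{2y^2n_R(t)\,\dd t}{t(t^2+y^2)}=R\,u_\nu(\ii y/R)\to Cy\qquad\text{as }R\to\infty .
\]
Helly's theorem and the uniqueness theorem for the Stieltjes transform give $n_R(t)\to Ct/\pi$.

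\emph{Step 2: discretization of $\nu$.} If $\ka<1$, let $t_j$ be the first point where $n_R=j-\frac12$, and put $V_R(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. If $\ka>1$, let $t_j$ be the first point where $n_R=j$, and put $V_R(z)=z\prod_{j\ge1}(1-z^2/t_j^2)$. Both products are finite. By Step 1 and the bound $t_j\ge(j-\frac12)/c$, they converge locally uniformly to $\cos Cz$ and $C^{-1}\sin Cz$, respectively. In both cases
\[
G_R(z):=\frac{V_R(z+\ii y_0)}{V_R(\ii y_0)}\in\Pol,\qquad G_R(z)\to G(z):=\cos Cz-\ii\ka\sin Cz .
\]
Note that $G=(e^{-\ii Cz})^{[\ka]}$. By Lemma \ref{l ent}, $\sM(G)=\ka C$ and $\sL(G)=C/\ka$.

\emph{Step 3: a lower bound on $\RR$.} The difference $e(t)$ between the counting function of $\{t_j\}$ and $n_R(t)$ satisfies $|e(t)|\le\min(1,ct)$. Let $z=x+\ii y_0$. Integration by parts gives
\begin{multline*}
\left|\int_0^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\,\dd e(t)\right|
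\le\int_0^{2|z|}\min(1,ct)\Bigl(\frac1{|t-z|}+\frac1{|t+z|}+\frac2t\Bigr)\dd t\\
+\int_{2|z|}^\infty\frac{3|z|^2}{t^3}\,\dd t=O\bigl(\log(2+|x|)\bigr),
\end{multline*}
uniformly in $R$. Also $u_\nu(z/R)\ge u_\nu(x/R)$. So there is $N\in\NN$ such that, for all large $R$,
\begin{equation}\label{e low}
\log|G_R(x)|\ge R\,u_\nu(x/R)-N\log(2+|x|),\qquad x\in\RR .
\end{equation}

\emph{Step 4: the string.} Put
\[
P_R(z):=\prod_\om\Bigl(1-\frac z{R\om}\Bigr)^{\lceil R\la\{\om\}\rceil},\qquad W(z):=\Bigl(1-\frac{\ii\ep z}N\Bigr)^N,\qquad F_R:=P_RG_RW\in\Pol,
\]
where $\om$ runs over the atoms of $\la$. Since $|1-x/\om|\ge|\im\om|/|\om|$ on $\RR$, we have $\log|P_R(x)|\ge R\,u_\la(x/R)-O(1)$. Combining this with (\ref{e low}) and $u_{\la+\nu}\ge0$, we see that $|F_R|$ is bounded away from zero on $\RR$, uniformly in $R$.

Furthermore, $F_R\to e^{-\ii Tz}GW$ locally uniformly, and $|W|\ge1$ on $\RR$. By dominated convergence,
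\[
\lim\sM(F_R)=T+\ka C+\ep,\qquad\lim\sL(F_R)=\sL(e^{-\ii Tz}GW)\le T+C/\ka+\ep .
\]
By (\ref{e room}) and Lemma \ref{l trace}, for large $R$ the polynomial $F_R$ is the determinant of a discrete string $\dd M_R\in\A$. Its zeros are those of $P_R$, the points $\pm t_j-\ii y_0$, and at most $N+1$ others. Hence $\mu_R(\dd M_R)\to\la+\nu$, and the multiplicities are as stated. \qed

\begin{thebibliography}{99}
\bibitem{A75} D.Z. Arov, The realization of a canonical system with dissipative boundary conditions at one end of a segment in terms of the coefficient of dynamic flexibility, Siberian Math. J. 16 (1975), 335--352.
\bibitem{BD} R. Bessonov, S. Denisov, Szeg\H{o} condition, scattering, and vibration of Krein strings, arXiv:2203.07132.
\bibitem{B30} S. Butterworth, On the theory of filter amplifiers, Experimental Wireless and the Wireless Engineer 7 (1930), 536--541.
\bibitem{EK} J. Eckhardt, A. Kostenko, Trace formulas and inverse spectral theory for generalized indefinite strings, arXiv:2311.01189.
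\bibitem{G} F.R. Gantmacher, The Theory of Matrices, Vol. 2, Chelsea, New York, 1959.
\bibitem{Ka13} I.M. Karabash, Optimization of quasi-normal eigenvalues for Krein--Nudelman strings, arXiv:1203.4730.
\bibitem{Ka14} I.M. Karabash, Pareto optimal structures producing resonances of minimal decay under $L^1$-type constraints, arXiv:1308.1943.
\bibitem{KKV} I.M. Karabash, H. Koch, I.V. Verbytskyi, Pareto optimization of resonances and minimum-time control, arXiv:1808.09186.
\bibitem{KS} R. Killip, B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory, Ann. of Math. 158 (2003), 253--321.
\bibitem{Koo} P. Koosis, The Logarithmic Integral II, Cambridge University Press, 1992.
\bibitem{Ko} E. Korotyaev, Estimates of 1D resonances in terms of potentials, arXiv:1209.2109.
\bibitem{K51} M.G. Krein, On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability, Prikl. Mat. Meh. 15 (1951), 323--348; Amer. Math. Soc. Transl. (2) 1 (1955), 163--187.
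\bibitem{KN89} M.G. Krein, A.A. Nudelman, Some spectral properties of a nonhomogeneous string with a dissipative boundary condition, J. Operator Theory 22 (1989), 369--395.
\end{thebibliography}
\end{document}
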